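# Recovery of protein folds and mutation fitness from a bounded number of sequences using the Potts model

Claude

*Autonomous unpublished manuscript*

## Abstract

Potts models fitted to homologous sequences are used to predict both mutation effects and protein structure. For a sparse model on $d$ sites, the standard guarantees require a number of sequences $n$ of order $\log d$, and they do not say what is gained by supplying the structure. We show that the logarithm can be removed using only the fact that a protein is a chain folded in space, with the fold unknown. First, a linear program built from node-wise multinomial regressions estimates the energy changes of all single-site mutations, in all backgrounds, with mean squared error $O(1/n)$ averaged over sites. This is the minimax rate even when the structure is known. Second, if contacts have strength bounded below and short cycles generate all cycles of the contact graph, a number of sequences independent of $d$ recovers the global fold. Every distance in that graph is estimated with relative error $O(1/n)$ plus additive error $O(\log d/n)$, and the additive term is optimal. Both results allow strong couplings and interactions of any order, and both estimators run in quasi-polynomial time. Third, we reduce a sparse planted biclique problem to the estimation of energy changes. If that problem is hard, polynomial-time methods cannot improve the order $\log d/n$ without being given the structure.

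## 1 Introduction

A multiple sequence alignment (MSA) records which combinations of amino acids a protein family tolerates. A Potts model fitted to the MSA has two main uses. Its energy predicts the effects of mutations (Hopf et al., 2017), and its strongest couplings predict the contacts from which a structure is assembled (Morcos et al., 2011; Marks et al., 2011). Both uses are limited by the number of available sequences.

Dai et al. (2025) supply a known structure to the fit, through distance-dependent weights in a node-wise sparse group Lasso. The weights improve their predictions. Their theory, however, gives a squared error of order $\log d/n$ per site for fixed alphabet and sparsity, with or without the weights. This leaves two questions. How much is the structure worth? And if it is not supplied, how many sequences are needed to find it?

The factor $\log d$ is the cost of naming a site's partner among $d$ candidates. In a folded chain this cost need not be paid at every site. A cube of side $R$ holds up to $R^3$ residues, but they form only $O(R^2)$ chain segments, because the chain must enter through the surface. Naming the segments and their arrangement takes $O(R^2\log d+R^3)$ bits. For $R$ of order $\log d$, this is a constant per unit of volume. We use this observation to answer both questions.

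### 1.1 Related works on learning graphical models from few samples

Bounded-degree Ising and Potts models can be learned from $O(\log d)$ samples (Ravikumar et al., 2010; Bresler, 2015; Klivans and Meka, 2017; Wu et al., 2019). This order is necessary over all bounded-degree graphs (Santhanam and Wainwright, 2012). A logarithmic threshold also appears for hidden geometric graphs with unordered vertices (Ding et al., 2021).

Two earlier works go below the logarithm. Soloveychik and Tarokh (2018) recover homogeneous regions of a Gaussian field from a bounded number of samples when the vertex coordinates are known. Dagan et al. (2021) bound the error in an Ising interaction matrix by the metric entropy of a class containing it.

The latter result is the closest to ours. The number of contact maps of a chain is only exponential in its length (Vendruscolo et al., 1999). Combining these two facts gives a per-site rate $1/n$ for binary pairwise models whose couplings take finitely many prescribed values, by a search that is exponential in $d$. For continuous couplings their bound retains a logarithm. An average error bound also does not determine the fold, since one false contact can join its two ends.

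### 1.2 Our contributions

We prove three main results.

1. Energy changes can be estimated at the minimax rate $1/n$ without knowing the structure, in quasi-polynomial time (Theorem 3.1). Every method that ignores the order of the sites, including the unweighted sparse group Lasso, has worst-case risk at least of order $\min(1,\log d/n)$ on the same class (Theorem 3.2).
2. A bounded number of sequences determines all contact distances of a compact fold simultaneously, up to a small relative error and a logarithmic additive error, again in quasi-polynomial time (Theorem 3.3). To our knowledge, this is the first guarantee for recovering a fold from a number of sequences that does not grow with its length.
3. Under a sparse planted biclique conjecture, the logarithm cannot be removed in polynomial time (Theorem 4.1). Supplying the structure then saves a factor $\log d$, and the saving is computational.

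Several tools are borrowed. Penalties based on description length appear in Huang et al. (2011), conditioning on separated blocks in Besag (1974), and shifted grids in Hochbaum and Maass (1985). Our fold estimator combines pairwise tests, in the spirit of Birgé (2006), with a local relaxation in the spirit of Sherali and Adams (1990). Lemma C1 adapts a parity argument of Timár (2013). The reduction uses rejection kernels (Ma and Wu, 2015; Brennan et al., 2018) and hides one planted instance among many, as in Kothari et al. (2023).

Section 2 defines the estimators, and Section 3 states their guarantees. Section 4 treats the value of structural information, and Section 5 discusses limitations. All proofs are in the Supplementary Material below.

## 2 Methodology

### 2.1 Potts model and energy changes on a folded chain

Write $[d]=\{1,\dots,d\}$, with $d\ge3$. A sequence is $z\in\{0,\dots,K\}^d$, where $0$ denotes the wild-type state at each site. We observe independent sequences $z^{(1)},\dots,z^{(n)}$ from a positive distribution $P$. The main example is the Potts model
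$$
P(z)\propto\exp\Big\{\sum_j\theta_{jz_j}+\sum_{j<r}\gamma_{jr,z_jz_r}\Big\},\tag{1}
$$
in which parameters involving state $0$ vanish. Terms involving three or more sites are also allowed.

Let $p_j(k\mid z)=P(z_j=k\mid z_{-j})$. The energy change for replacing the wild-type state at site $j$ by $k$, in background $z$, is
$$
\Delta E_{j,k}(z)=\log\frac{p_j(k\mid z)}{p_j(0\mid z)}.\tag{2}
$$
Under (1), $\theta_{jk}=\Delta E_{j,k}(\mathbf 0)$, and $\gamma_{jr,kl}$ is the increase in $\Delta E_{j,k}$ when $z_r$ changes from $0$ to $l$.

Fix an integer $\rho\ge1$. A graph $H$ with vertex set $V(H)\subset[d]$ is *foldable* if there is an injection $x:V(H)\to\mathbb Z^3$ such that $\|x_j-x_r\|_\infty\le\rho$ for every edge $\{j,r\}$. Its degrees are then at most $b=(2\rho+1)^3-1$. The pairs $\{j,j+1\}$ are the *backbone edges*. We write $N_H(j)$ for a neighborhood and $\operatorname{dist}_H$ for graph distance. Sites outside $V(H)$ are treated as isolated.

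The lattice is only a convenience. Suppose residues in $\mathbb R^3$ are at least $a$ apart, and consecutive or coupled residues are at most $a'$ apart. Rounding down to a grid of mesh $a/2$ gives a foldable graph with $\rho=\lceil2a'/a\rceil$.

### 2.2 Node-wise multinomial regression on patches

Fix $c_*>0$. For $S\subset[d]\setminus\{j\}$, let $\widehat p_{j,S}$ minimize
$$
\ell_j(f)=-\sum_{i=1}^n\log f(z_j^{(i)}\mid z^{(i)})
$$
over conditional distributions $f$ that depend only on $z_S$ and have all entries at least $c_*$. Let $\widehat\ell_j(S)$ be the minimum.

A *patch* is a pair $Q=(W,H)$. Here $H$ is a foldable graph containing every backbone edge between its vertices, and $W\subset V(H)$ is a nonempty set of response sites. If $V(H)$ consists of $q$ maximal runs of consecutive sites, the *complexity* of the patch is
$$
\kappa(Q)=|V(H)|+q\log d.
$$
Let $\mathcal Q_M$ be the set of patches of complexity at most $M$. We give them weights that cover each site once:
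$$
y_Q\ge0,\qquad\sum_{Q:\,j\in W_Q}y_Q=1\quad\text{for all }j\in[d].\tag{3}
$$
For a constant $\lambda>0$, let $\widehat y$ solve the linear program
$$
\min_{y\text{ satisfying (3)}}\ \sum_{Q\in\mathcal Q_M}y_Q\Big\{\sum_{j\in W_Q}\widehat\ell_j(N_{H_Q}(j))+\lambda\kappa(Q)\Big\}.\tag{4}
$$
The estimated energy changes are the weighted averages
$$
\widehat{\Delta E}_{j,k}(z)=\sum_{Q:\,j\in W_Q}\widehat y_Q\log\frac{\widehat p_{j,N_{H_Q}(j)}(k\mid z)}{\widehat p_{j,N_{H_Q}(j)}(0\mid z)}.\tag{5}
$$
The weights are never rounded, and the patches need not fit together into one fold.

### 2.3 Estimation of the fold

Recovering the fold requires control of the error everywhere. With bounded $n$, the true structure typically loses to small rearrangements at a positive fraction of sites. We therefore compare candidates globally only where they differ on a large connected region, and test small differences locally.

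Given constants $\alpha>0$ and $g\ge3$, with $g$ an integer, set
$$
m=2\lceil\log d\rceil,\qquad R_0=(g+3)m,\qquad\tau=\frac{c_*^{2b}\alpha^2}{8(b+1)},\qquad\psi_j(S)=\widehat\ell_j(S)+\tau n|S|.
$$
For a patch $(W,H)$, let $W^+$ and $W^{++}$ be the sites within $H$-distance $R_0$ and $2R_0$ of $W$, respectively.

**Defects.** Given two graphs $H,H'$, a site is *disputed* if its two neighborhoods differ. Two disputed sites are *linked* if their distance in $H\cap H'$ is at most $g$. A *defect* is a connected component of the disputed sites under these links. It is *large* if it has at least $m$ sites, and *small* otherwise.

The *view* $\omega_j(H)$ lists $N_H(v)$ for all $v$ within $H$-distance $R_0$ of $j$. Membership of $j$ in a large defect can be decided within $(H\cap H')$-distance $gm\le R_0$ of $j$. Its indicator is therefore a symmetric function $I_j(\omega,\omega')$ of the two views.

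**Admissible patches.** Call a cycle *short* if its length is at most $g$. A graph $H$ is *sealed at* $A\subset[d]$ if both of the following hold:

- It contains every backbone edge meeting $A$.
- Every nonempty set of non-backbone edges of $H$, each meeting $A$, shares an odd number of edges with some short cycle of $H$.

This can be checked by linear algebra modulo $2$.

A patch is *admissible* if $H$ is sealed at $W^{++}$ and passes the following local test. Take any tree $F\subset H$ with $V(F)\subset W^+$. Take any foldable graph $H_1$ on $V(F)$ containing $F$ and all backbone edges between its vertices, and put $S_j=N_{H_1}(j)\cup\{N_H(j)\setminus V(F)\}$. For every set $X\subset V(F)$ of sites with $S_j\ne N_H(j)$, we require
$$
\sum_{j\in X}\{\psi_j(S_j)-\psi_j(N_H(j))\}\ge\tau n|X|-\lambda\{|V(F)|+\log d\}.\tag{6}
$$

**Comparison of candidates.** Let $\mu_j^y(\omega)$ be the total weight of patches with $j\in W_Q$ and $\omega_j(H_Q)=\omega$. Let $\mathcal Y$ be the polytope of weights on admissible patches in $\mathcal Q_M$ that satisfy (3) and
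$$
\sum_{Q:\,j\in W_Q^+,\ \omega_j(H_Q)=\omega}y_Q\le27\,\mu_j^y(\omega)\quad\text{for all }j,\omega.\tag{7}
$$
Writing $\psi_j(\omega)$ for the score of the neighborhood of $j$ in the view $\omega$, define
$$
\Gamma(y,y')=\sum_j\sum_{\omega,\omega'}\mu_j^y(\omega)\,\mu_j^{y'}(\omega')\,I_j(\omega,\omega')\,\{\psi_j(\omega)-\psi_j(\omega')\}.
$$
This function is bilinear and antisymmetric. If $\mathcal Y$ is nonempty, the minimax theorem gives $\widetilde y\in\mathcal Y$ such that
$$
\Gamma(\widetilde y,y')\le0\quad\text{for all }y'\in\mathcal Y.\tag{8}
$$
Dualizing the maximization over $y'$ turns the search for $\widetilde y$ into a linear program.

> **Algorithm 1: Estimation of contact distances.**
>
> 1. List the admissible patches in $\mathcal Q_M$ and find $\widetilde y$ satisfying (8). Report failure if $\mathcal Y$ is empty.
> 2. Put $\delta=4g\lambda m/(\tau n)$. For each $j$, choose a patch $(W,H)$ of positive weight with $j\in W$. Join $j$ to each $r\neq j$ with $\operatorname{dist}_H(j,r)\le m$ by an edge of length $\operatorname{dist}_H(j,r)+\delta$.
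> 3. Return the shortest-path distances $\widehat D_{jr}$ in this weighted graph.

## 3 Theoretical Guarantee

### 3.1 Preliminaries and assumptions

**Assumption 1.** There is a foldable graph $G$ on $[d]$, containing all backbone edges, such that $p_j(\cdot\mid z)$ depends only on $z_{N_G(j)}$ for every $j$.

**Assumption 2.** $p_j(k\mid z)\ge c_*$ for all $j,k,z$.

Let $\mathcal P$ be the class of distributions satisfying both assumptions. The first says that sites interact only when they are close in some unknown fold. Backbone edges need not carry any coupling. The second is a uniform version of the bounded-field condition of Dai et al. (2025). It permits long-range correlations and multiple phases.

The next assumption is used only for recovering the fold.

**Assumption 3.**

(i) Whenever $r\in N_G(j)$ and $|j-r|>1$, there is a background in which changing $z_r$ alone changes some entry of $p_j(\cdot\mid z)$ by at least $\alpha$.

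(ii) Every cycle of $G$ is a sum, modulo $2$, of cycles of length at most $g$.

Part (ii) expresses compactness. It holds with $g=4$ for hairpins and for any lattice protein filling a box, the standard benchmark for coupling analysis (Jacquin et al., 2016). Some such condition is needed. An isolated contact closing a long loop can change distances by order $d$, yet it cannot be located from a bounded number of sequences.

Constants $c,C$ depend only on $K,\rho,c_*$, and also on $\alpha,g$ when Assumption 3 is in force. The tuning constants $\lambda$ and $C_1$ are fixed and sufficiently large in terms of the same quantities. We measure error by
$$
\mathcal L(\widehat{\Delta E})=\frac1d\sum_{j=1}^d\max_{k,z}\big|\widehat{\Delta E}_{j,k}(z)-\Delta E_{j,k}(z)\big|^2.
$$
The maximum includes the wild-type background, however atypical it is under $P$.

### 3.2 Guarantees on estimated energy for mutation fitness

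**Theorem 3.1.** *Let $R\ge1$ be an integer and $M=C_1(R^3+R^2\log d)$. The estimator (5) is computable in time $n^{O(1)}e^{CM}$, and for every $n\ge1$,*
$$
\sup_{P\in\mathcal P}\mathbb E\,\mathcal L(\widehat{\Delta E})\le\frac Cn\Big(1+\frac{\log d}{R}\Big).\tag{9}
$$
*In particular, $R=\lceil\log d\rceil$ gives risk $C/n$ in time $n^{O(1)}\exp(C\log^3d)$. Under (1), the parameters read off from (5) satisfy the same bound for the loss $d^{-1}\sum_j(\|\widehat\theta_j-\theta_j\|_2^2+\|\widehat\gamma_j-\gamma_j\|_2^2)$, where $\theta_j,\gamma_j$ collect the parameters involving site $j$.*

Thus $C/\varepsilon^2$ sequences give root mean squared error $\varepsilon$ for a protein of any length. No lower bound on the nonzero couplings is needed. A fixed $R$ gives polynomial time and the usual order $\log d/n$.

For the lower bounds we take $K=1$ and $c_*\le1/4$. Call an estimator *equivariant* if permuting the columns of the MSA permutes its output in the same way. Unweighted Lasso, sparse group Lasso, ridge and mean-field estimators have this property.

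**Theorem 3.2.** *For all large $d$ and all $n\ge1$:*

*(a) every estimator has worst-case risk at least $c/n$ over $\mathcal P$, even if it is given $G$ and its embedding;*

*(b) every equivariant estimator based on the MSA alone has worst-case risk at least $c\min(1,\log d/n)$ over $\mathcal P$.*

The gain in Theorem 3.1 therefore requires the order of the sites along the chain, which is present in every MSA.

### 3.3 Guarantees on the estimated fold

Let $D_{jr}=\operatorname{dist}_G(j,r)$ be the *contact distance*.

**Theorem 3.3.** *Suppose Assumptions 1–3 hold, and let $M=C_1\log^3d$. There is a constant $n_0$, independent of $d$, such that for every $n\ge n_0$, with probability at least $1-d^{-1}$, Algorithm 1 satisfies*
$$
0\le\widehat D_{jr}-D_{jr}\le\frac Cn\,(D_{jr}+\log d)\qquad\text{for all }j,r\in[d].\tag{10}
$$
*Its running time is $n^{O(1)}\exp(C\log^3d)$.*

For a large constant $n$, every distance above $\log d$ is recovered to a small relative error, with no exceptional pairs. Once $n\ge C\log d$, the edges of $G$ are exactly the distinct pairs with $\widehat D_{jr}<2$. The classical sample size for exact recovery is thus the point at which the resolution in (10) reaches one residue.

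For lattice proteins, contact distances give coordinates.

**Corollary 3.4.** *Suppose the chain is a self-avoiding path $x$ filling $\{0,\dots,L\}^3$, and $G$ is its nearest-neighbor graph. Under the conditions of Theorem 3.3, and with the same probability, one can compute positions $\widehat x_j$ such that, up to a symmetry of the cube,*
$$
\max_j\|\widehat x_j-x_j\|_\infty\le CL/n.
$$

The additive term in (10) cannot be improved.

**Theorem 3.5.** *Let $K=1$, $c_*\le1/4$, $\alpha\le2/5$, $g\ge4$ and $n\le\frac12\log d$, with $d$ large. For every estimator there is a model satisfying Assumptions 1–3 under which, with probability at least $1/2$, some pair with $D_{jr}\le2\log d/n$ has $|\widehat D_{jr}-D_{jr}|\ge\log d/(3n)$.*

## 4 The Value of Structural Information

If the embedding is given, we can regress each site on the at most $b$ sites within distance $\rho$. This takes polynomial time and has risk $C/n$, by Lemma A2. Theorem 3.1 matches that risk without the embedding, in quasi-polynomial time. We now give evidence that some superpolynomial cost is unavoidable.

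The problem $\mathrm{PB}(t,\varepsilon)$ concerns a bipartite graph with $t$ parts of $t^2$ vertices on each side. One *planted* vertex is chosen uniformly and independently in each part. All planted vertices on opposite sides are joined, and every other edge is present independently with probability $t^{-\varepsilon}$. The task is to find the planted vertices. Their number is the cube root of the number of vertices on a side, well below the square-root threshold for planted clique.

As usual for such reductions, we allow real arithmetic and Gaussian sampling.

**Theorem 4.1.** *There are absolute constants $\rho_0,c>0$ with the following property. Let $K=1$, $c_*\le1/4$, $\rho\ge\rho_0$ and $\varepsilon\in(0,1)$. Let $t$ be large, $d=12t^3-t$ and $n\ge d$. Suppose an estimator satisfies*
$$
\sup_{P\in\mathcal P}\mathbb E\,\mathcal L(\widehat{\Delta E})\le c\,\varepsilon^2\,\frac{\log d}{n},
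$$
*and its values in the wild-type and single-mutant backgrounds can be computed in time $T$. Then $\mathrm{PB}(t,\varepsilon)$ can be solved with probability at least $1/2$ in time $T+n^{O(1)}$, with an absolute exponent.*

Guessing $O(1/\varepsilon)$ planted vertices solves $\mathrm{PB}(t,\varepsilon)$ in time $t^{O(1/\varepsilon)}$. The conjecture we use says that the exponent must grow.

**Conjecture 4.2.** *For every $A$ there is $\varepsilon\in(0,1)$ such that no randomized algorithm running in time $t^A$ solves $\mathrm{PB}(t,\varepsilon)$ with probability at least $1/2$ for all large $t$.*

This is a sparse analogue of the partite planted clique conjectures of Brennan and Bresler (2020). It is in line with the statistical query bounds for planted bicliques of Feldman et al. (2017). We do not know that it follows from the usual conjecture at edge probability $1/2$.

For $n\ge d$ polynomial in $d$, the optimal orders of risk are as follows. Only the lower bound in the starred entry depends on the conjecture.

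| Running time | Structure supplied | Structure not supplied |
|---|---|---|
| Polynomial | $1/n$ | $\log d/n$ (∗) |
| Quasi-polynomial or unlimited | $1/n$ | $1/n$ |

The hard models are stacks of sheets in which two families of strands cross. Any two strands touch at most once, so several strands must be identified together before their contacts can be detected.

## 5 Conclusions with Discussion

The logarithmic sample size for sparse Potts models is not intrinsic to folded chains. A bounded number of sequences determines the mutation landscape on average over sites and, for compact folds, the global geometry. Under Conjecture 4.2, a supplied structure improves the dependence on $d$ by replacing a hard search.

*Limitations and Challenges.* The constants grow exponentially with $b$, and the linear programs are far too large for practical use. We have not optimized the dependence on $K$, and a supplied structure may improve the constants substantially. We assume independent sequences and a finite interaction range, whereas real MSAs have phylogenetic dependence. Off the lattice, Theorem 3.3 recovers contact distances, which need not determine exact Euclidean coordinates.

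*Extensions and Future Directions.* Some folds are easier than the worst case. Suppose each block of $\lceil\log d\rceil$ consecutive sites touches a bounded number of other blocks. Using each block as $W$ and the touched blocks as the rest of $V(H)$, inequality (B.1) gives risk $C/n$ with $M=O(\log d)$, hence in polynomial time. It would be useful to know which realistic ensembles of folds admit such algorithms, and whether the exponent $\log^3d$ is optimal in general.

# Supplementary Material

## A Counting and concentration

For a forest $F$ with $v$ vertices and $q$ components, put $\kappa(F)=v+q\log d$. The complexity of a patch equals that of the forest of backbone edges on its vertex set.

**Lemma A1.** *At most $C^vd^{2q}$ foldable graphs on $V(F)$ contain $F$. Moreover, $\mathcal Q_M$ can be listed in time $e^{CM}$ for $M\ge\log d$.*

*Proof.* Given such a graph $H$, extend $F$ to a spanning tree of each component of $H$. This adds at most $q-1$ edges, with at most $d^{2q}$ choices. Record the displacement along each tree edge in an embedding of $H$, with at most $b^v$ choices. The positions in each component are now known up to translation. Each vertex has at most $b$ possible neighbors, leaving at most $2^{bv}$ choices for $H$.

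For a patch, the vertex set is specified by the $2q$ endpoints of its runs, and $W$ has at most $2^v$ choices. Enumerating these descriptions, and discarding those that are not injective on a component, lists $\mathcal Q_M$. ∎

**Lemma A2.** *Let $P\in\mathcal P$ and $c_0=c_*^{2b}/2$. For $|S\cup N_G(j)|\le2b$, there are random variables $\xi_j(S)\ge0$, depending on $S$ only through $S\cup N_G(j)$, such that $\mathbb E\xi_j(S)\le C$ and*
$$
\widehat\ell_j(S)-\ell_j(p_j)\ge c_0n\|\widehat p_{j,S}-p_j\|_\infty^2-\xi_j(S).\tag{A.1}
$$
*There are also a constant $C_0$ and a random variable $\zeta\ge0$, with $\mathbb E\zeta\le C$ and $\mathbb P(\zeta>0)\le d^{-1}$, such that*
$$
\sum_{j\in V(F)}\xi_j(N_H(j))\le C_0\kappa(F)+\zeta\tag{A.2}
$$
*for every forest $F\subset G$ and every foldable graph $H\supset F$ on $V(F)$.*

*Proof.* Put $U=S\cup N_G(j)$. For a pattern $u$ on $U$, let $n_u$ be the number of sequences showing it. Let $\bar p_u$ be the empirical distribution of $z_j$ among those sequences, and $p_u$ the true conditional distribution. Define
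$$
T=\sum_{u:\,n_u>0}n_u\operatorname{KL}(\bar p_u\|p_u),\qquad\xi_j(S)=2T+c_0n\,\mathbf 1\Big\{\min_un_u<c_0n\Big\}.
$$
For any $f$ depending only on $z_U$, Pinsker's inequality gives $\|f_u-p_u\|_\infty^2\le\operatorname{KL}(\bar p_u\|f_u)+\operatorname{KL}(\bar p_u\|p_u)$. Therefore
$$
\ell_j(f)-\ell_j(p_j)=\sum_un_u\operatorname{KL}(\bar p_u\|f_u)-T\ge\sum_un_u\|f_u-p_u\|_\infty^2-2T,
$$
which implies (A.1).

Next, $T\le c_*^{-1}\sum_{u,k}n_u\{\bar p_u(k)-p_u(k)\}^2$. Given all columns of the MSA except $j$, each of these boundedly many terms has an exponential tail, by Hoeffding's inequality. Given the columns outside $U\cup\{j\}$, each sequence independently shows a given pattern $u$ with probability at least $c_*^{2b}=2c_0$. The event in the indicator then has conditional probability at most $Ce^{-c_0n/4}$. Hence, for some constant $\eta>0$,
$$
\mathbb E\big[e^{\eta\xi_j(S)}\,\big|\,\text{columns outside }U\cup\{j\}\big]\le e.\tag{A.3}
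$$

Fix $F$ and $H$. The graph $G\cup H$ has degree at most $2b$. We can thus color $V(F)$ with $\chi=(2b+1)^2$ colors so that the sets $\{j\}\cup N_G(j)\cup N_H(j)$ are disjoint within each color. The variable $\xi_j(N_H(j))$ depends only on the columns in the corresponding set. Applying (A.3) successively within a color, and Hölder's inequality across colors, gives
$$
\mathbb E\exp\Big\{\frac\eta\chi\sum_{j\in V(F)}\xi_j(N_H(j))\Big\}\le e^{|V(F)|}.
$$

There are at most $d^q2^{bv}$ forests in $G$ with $v$ vertices and $q$ components: choose the roots, then each vertex's children in breadth-first order. By Lemma A1, there are at most $C^vd^{3q}$ pairs $(F,H)$ of this size. Let $\zeta$ be the smallest nonnegative number for which (A.2) holds. For large $C_0$ and every $s\ge0$,
$$
\mathbb P(\zeta>s)\le\sum_{v,q\ge1}(eC)^vd^{3q}\exp\Big[-\frac\eta\chi\{C_0(v+q\log d)+s\}\Big]\le d^{-1}e^{-\eta s/\chi}.
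$$
This proves both claims about $\zeta$. ∎

From now on, $\lambda\ge C_0$. We also use the immediate inequality $\widehat\ell_j(N_G(j))\le\ell_j(p_j)$. Rounding each $\widehat\ell_j(S)$ down to an integer preserves it and adds at most $1$ to $\xi_j(S)$. Using $\lceil\log d\rceil$ and rational tuning constants, the linear programs can therefore be given rational data and solved in time polynomial in their size.

## B Proof of Theorem 3.1

Apply Lemma A2 to the backbone forest of a patch $Q=(W,H)$. This gives
$$
\sum_{j\in W}\{\widehat\ell_j(N_H(j))-\ell_j(p_j)\}+\lambda\kappa(Q)\ge c_0n\sum_{j\in W}\|\widehat p_{j,N_H(j)}-p_j\|_\infty^2-\zeta.
$$
Let $\mathcal Q^*\subset\mathcal Q_M$ be any family whose response sets partition $[d]$ and whose response sites have their true neighborhoods. Its indicator is feasible for (4), with objective at most $\sum_j\ell_j(p_j)+\lambda\sum_{Q\in\mathcal Q^*}\kappa(Q)$. Multiply the preceding inequality by $\widehat y_Q$ and sum. By (3), optimality, and $\sum_Q\widehat y_Q\le d$,
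$$
c_0n\sum_Q\widehat y_Q\sum_{j\in W_Q}\|\widehat p_{j,N_{H_Q}(j)}-p_j\|_\infty^2\le\lambda\sum_{Q\in\mathcal Q^*}\kappa(Q)+d\zeta.\tag{B.1}
$$

To construct $\mathcal Q^*$, embed $G$ and partition $\mathbb Z^3$ into cubes of side $R$. A uniformly shifted partition cuts each edge with probability at most $3\rho/R$. Some shift therefore cuts at most $3\rho bd/(2R)$ edges. For each occupied cube, let $W$ be its sites, let $V$ consist of $W$ and its neighbors, and take the patch $(W,G[V])$. Summing over cubes,
$$
\sum|V\setminus W|\le3\rho bd/R.
$$
Every run of $V$ starts at site $1$ or in $V\setminus W$, because $G$ contains the backbone. Consequently,
$$
\sum_{Q\in\mathcal Q^*}\kappa(Q)\le d+\frac{3\rho bd}{R}+\Big(1+\frac{3\rho bd}{R}\Big)\log d\le Cd\Big(1+\frac{\log d}{R}\Big).
$$
Each of these patches has $|W|\le R^3$ and $|V\setminus W|\le(R+2\rho)^3-R^3\le CR^2$, so it belongs to $\mathcal Q_M$.

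Log odds are $2/c_*$-Lipschitz in the sup norm on the permitted probability vectors. Taking expectations in (B.1) and using convexity proves (9).

Under (1), a single fit has errors in at most $K+2bK^2$ parameters. Each is at most twice the largest error in its log odds. Convexity gives the parameter bound as well. The running time follows from Lemma A1. ∎

## C Proofs of Theorem 3.3 and Corollary 3.4

The next lemma shows that a false contact cannot connect different defects. It is the reason that a local error cannot create a distant shortcut.

**Lemma C1.**

*(a) Under Assumptions 1 and 3(ii), $G$ is sealed at $[d]$. If $V$ contains all sites within $G$-distance $g$ of $A$, then $G[V]$ is sealed at $A$.*

*(b) Let $Y$ be a defect of $H,H'$, and suppose both graphs are sealed at $Y$. Then every edge of $H\triangle H'$ that meets $Y$ has both ends in $Y$.*

*Proof.* (a) Suppose a set $B$ of non-backbone edges meets every short cycle evenly. By Assumption 3(ii), it meets every cycle evenly. But an edge of $B$, together with the backbone path between its ends, is a cycle meeting $B$ once. Thus $B$ is empty. For the second claim, $G[V]$ contains the backbone edges meeting $A$ and every short cycle of $G$ that meets $A$.

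(b) Let $B$ consist of the edges of $H\setminus H'$ with exactly one end in $Y$. None is a backbone edge, because $H'$ is sealed at $Y$. Consider a short cycle of $H$ that uses an edge outside $H'$. Deleting all such edges leaves paths in $H\cap H'$, possibly single vertices. The two ends of each path are disputed and lie in the same defect. As we go around the cycle, membership of these ends in $Y$ changes exactly across the edges of $B$. The cycle therefore meets $B$ evenly. Since $H$ is sealed at $Y$, the set $B$ is empty. The same argument applies with $H$ and $H'$ exchanged. ∎

**Proof of Theorem 3.3.** Work on the event $\zeta=0$. Suppose $S\ne N_G(j)$ contains the backbone neighbors of $j$, and $|S\cup N_G(j)|\le2b$. Then
$$
\psi_j(S)-\psi_j(N_G(j))\ge\tau n-\xi_j(S).\tag{C.1}
$$
If $S$ strictly contains $N_G(j)$, this follows from (A.1) and the size penalty. Otherwise $S$ omits a non-backbone neighbor, so $\|\widehat p_{j,S}-p_j\|_\infty\ge\alpha/2$. The difference is then at least $c_0n\alpha^2/4-\tau nb-\xi_j(S)=\tau n-\xi_j(S)$.

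*Step 1: The true fold is feasible.* Partition an embedding of $G$ into cubes of side $\rho R_0$. For each occupied cube, let $W$ be its sites and $V$ the sites in the concentric cube of side $7\rho R_0$. Take the patch $(W,G[V])$. Apart from site $1$, a run can start only within distance $\rho$ of the larger cube's boundary. The complexity is thus at most $C(R_0^3+R_0^2\log d)\le M$.

The set $V$ contains all sites within $G$-distance $3R_0$ of $W$. Hence the patch is sealed at $W^{++}$, and its views at sites of $W^+$ equal those of $G$. In test (6), $S_j$ contains the backbone neighbors of $j$, and $S_j\cup N_G(j)=N_{H_1}(j)\cup N_G(j)$. So (C.1) and (A.2), applied to $(F,H_1)$, show that the patch passes.

Each site belongs to at most $27$ of the sets $W^+$. Giving each of these patches weight one therefore defines a point $y^*\in\mathcal Y$.

*Step 2: Selected patches have no large defects near their responses.* For an admissible patch $Q=(W,H)$, let $X_Q$ be the union of the large defects of $H,G$. We claim that
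$$
\sum_{j\in X_Q\cap W}\xi_j(N_H(j))\le C_0(g+1)|X_Q\cap W^+|.\tag{C.2}
$$
Suppose $j\in X_Q\cap W$ and $r\in N_H(j)\setminus N_G(j)$. Then $r$ is disputed. If its defect were small, that defect would lie in $W^+$, and Lemma C1 would force it to contain $j$. This is a contradiction, so $r\in X_Q$.

For each site of $X_Q\cap W$, and each such neighbor $r$, choose $m$ disputed sites that include it and are connected by links. Let $X'$ be the union of these sets. Since $1+g(m-1)\le R_0$, we have $X'\subset X_Q\cap W^+$.

The link graph on $X'$ has at most $|X'|/m$ components. Replace the edges of a spanning forest of this graph by paths of length at most $g$ in $G\cap H$, and take a spanning forest of their union. This gives a forest $F\subset G\cap H$ containing $X'$, with at most $g|X'|$ vertices and $|X'|/m$ components. Thus $\kappa(F)\le(g+1)|X'|$.

For $j\in X_Q\cap W$, all of $N_H(j)\setminus N_G(j)$ lies in $V(F)$. Restricting $H$ to $V(F)$ therefore leaves $\xi_j$ unchanged. Now (A.2), applied to $(F,H[V(F)])$, proves (C.2).

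Multiply (7) by $I_j(\omega,\omega_j(G))$ and sum over $j$ and $\omega$. This gives
$$
Z:=\sum_Q\widetilde y_Q|X_Q\cap W_Q^+|\le27\sum_Q\widetilde y_Q|X_Q\cap W_Q|.
$$
By (8), (C.1) and (C.2),
$$
0\ge\Gamma(\widetilde y,y^*)=\sum_Q\widetilde y_Q\sum_{j\in X_Q\cap W_Q}\{\psi_j(N_{H_Q}(j))-\psi_j(N_G(j))\}\ge\Big\{\frac{\tau n}{27}-C_0(g+1)\Big\}Z.
$$
For $n_0$ large enough, this forces $Z=0$.

Fix a patch $(W,H)$ of positive weight for the next two steps, and put $J=G\cap H$. Every defect $Y$ meeting $W^+$ is small. It lies in $W^{++}$, so Lemma C1(b) applies to it. It is also contained in a tree $F_Y\subset J$ with at most $g|Y|$ vertices.

*Step 3: Small defects are sparse.* Put $\epsilon_n=\lambda/(\tau n)$. Let $F\subset J$ be a tree in $W^+$, and let $X\subset V(F)$ be a union of defects. We show that
$$
|X|\le\epsilon_n\kappa(F).\tag{C.3}
$$
By Lemma C1, each $j\in X$ has the same neighbors outside $V(F)$ in $H$ as in $G$. Test (6) with $H_1=G[V(F)]$ thus has $S_j=N_G(j)$ on $X$, and gives
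$$
\sum_{j\in X}\{\psi_j(N_G(j))-\psi_j(N_H(j))\}\ge\tau n|X|-\lambda\kappa(F).
$$
By (C.1) and (A.2), applied to $(F,H[V(F)])$, the negative of this sum satisfies the same lower bound. Adding the two inequalities proves (C.3).

*Step 4: Local distances are accurate.* Increase $n_0$ so that $g\epsilon_n\le1/8$. Then $\delta=4g\epsilon_nm\le m/2$. Let $v_0,\dots,v_h$ be a path in $G$ or in $H$, with $v_0\in W$ and $h\le m$. We claim that
$$
\operatorname{dist}_J(v_0,v_h)\le h+\delta.\tag{C.4}
$$
Let $X_i$ be the union of the defects meeting $\{v_0,\dots,v_i\}$. Let $J_i$ consist of these path vertices, the path edges between them that lie in $J$, and the trees $F_Y$ of these defects. We prove by induction that $J_i$ is a well-defined connected graph in $W^+$ and that $g|X_i|\le\delta$.

If this holds for $i-1$, then $J_{i-1}$ has at most $i+\delta\le3m/2$ vertices. Either $v_i$ is adjacent to $v_{i-1}$ in $J$, or Lemma C1 puts both in the same defect. In either case $v_i\in W^+$, so its defect, if any, is small. Thus $J_i$ is connected and has at most $3m/2+1+gm\le R_0$ vertices. Since it contains $v_0$, it lies in $W^+$. These properties hold directly for $i=0$.

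Applying (C.3) to a spanning tree of $J_i$ gives
$$
|X_i|\le\epsilon_n(m+1+g|X_i|+\log d)\le\epsilon_n(2m+g|X_i|).
$$
Hence $|X_i|\le4\epsilon_nm$, which completes the induction. The connected graph $J_h$ has at most $h+1+\delta$ vertices, and (C.4) follows.

*Step 5: Global distances.* By (C.4) for paths in $H$, every edge created by Algorithm 1 is at least as long as the contact distance between its ends. Thus $\widehat D_{jr}\ge D_{jr}$.

Conversely, split a shortest $G$-path from $j$ to $r$ into at most $1+2D_{jr}/m$ pieces of length at most $m/2$. For a piece of length $h$, apply (C.4) in the patch chosen for its first site. Its ends have $H$-distance at most $h+\delta\le m$, so the algorithm joins them by an edge of length at most $h+2\delta$. Therefore
$$
\widehat D_{jr}\le D_{jr}+2\delta(1+2D_{jr}/m)=D_{jr}+8g\epsilon_n(m+2D_{jr}).
$$
This is (10). By Lemma A1, listing the patches, checking admissibility and solving (8) take time $n^{O(1)}e^{CM}$. ∎

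**Proof of Corollary 3.4.** Here $D_{jr}=\|x_j-x_r\|_1\le3L$ and $\log d\le3L$. All errors in (10) are thus at most $e_n=CL/n$, and we may assume $6e_n<L$.

Search for eight sites, labeled by the corners, whose estimated distances match the corner distances to within $e_n$. The true corners qualify. Sites with opposite labels have true distance at least $3L-2e_n$, so each chosen site is within $\ell_1$ distance $2e_n$ of a corner. The resulting map between corners changes distances by at most $6e_n<L$. Corner distances are multiples of $L$, so this map is a symmetry of the cube.

Finally, the first coordinate of a point $x$ in the cube equals $\{L+\|x\|_1-\|x-(L,0,0)\|_1\}/2$, and similarly for the others. Substituting estimated distances to the chosen sites gives error $O(e_n)$. ∎

## D Proofs of the statistical lower bounds

Put $\sigma_j=2z_j-1$. For a matching $\mathcal M$ on $[d]$ and $0<\beta\le1/2$, define
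$$
P_{\mathcal M}(z)\propto\exp\Big\{\beta\sum_{\{j,r\}\in\mathcal M}\sigma_j\sigma_r\Big\}.\tag{D.1}
$$
Its conditional probabilities exceed $1/4$. If $r$ is the partner of $j$, then $\Delta E_{j,1}(z)=2\beta\sigma_r$. Its Kullback–Leibler divergence from the uniform distribution is $|\mathcal M|(\beta\tanh\beta-\log\cosh\beta)\le|\mathcal M|\beta^2/2$.

We use the following standard form of Fano's inequality. If the parameter and data have mutual information $I$, and every guess made without data succeeds with probability at most $p_0$, then every estimator succeeds with probability at most $(I+\log2)/\log(1/p_0)$.

**Proof of Theorem 3.2.** (a) Let $G$ be a straight backbone. Take independent sites whose log odds are chosen independently and uniformly from $\{0,n^{-1/2}\}$. At each site, the two laws of the $n$ observations have divergence at most $1/8$. The Bayes squared error at that site is therefore at least $c/n$.

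(b) Put $h=\lfloor d/2\rfloor$ and $\beta^2=\min(1,\log d/n)/4$. Choose $\mathcal M$ as a uniform bijection between two fixed disjoint sets of $h$ sites. For each $j$ in the first set, guess the partner $r$ minimizing $\|\widehat{\Delta E}_{j,1}-2\beta\sigma_r\|_\infty$. A wrong guess implies an error of at least $2\beta$ at $j$.

Without data, the probability of at least $h/2$ correct guesses is at most $2^h(h/2)^{-h/2}$. Also $I\le(h\log d)/8$. For large $d$, Fano's inequality shows that at least $h/2$ guesses are wrong with probability at least $1/2$. The average risk is thus at least $c\beta^2$.

An equivariant estimator has the same risk for all matchings of size $h$. The matching $\{\{2i-1,2i\}:i\le h\}$ gives a model in $\mathcal P$, which proves the claim. ∎

**Proof of Theorem 3.5.** Let $h=\lfloor\log d/n\rfloor\ge2$. Choose uniformly among $\lfloor d/(2h)\rfloor$ disjoint windows of $2h$ consecutive sites. Fold the chosen window into a hairpin, matching its $i$th site with its $(2h+1-i)$th site. Use (D.1) with $\beta=1/2$, and let $G$ be the backbone together with this matching. Assumptions 1–3 hold, since $\tanh(1/2)>2/5$ and the cycles are generated by squares.

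The ends of the chosen window have contact distance $1$. The ends of every other window have distance $2h-1$. Estimating all these distances with error below $h-1$ would identify the chosen window. Since $I\le nh/8\le(\log d)/8$, this has probability at most $1/2$ for large $d$. Finally, $h-1\ge\log d/(3n)$. ∎

## E Proof of Theorem 4.1

Index the left vertices of the given graph by $(a,s,h)\in[t]^3$, where $a$ is the part. Index the right vertices by $(a',s',h')$ in the same way.

*Step 1: The chain.* For each part on each side, create $2t$ strands of $2t$ consecutive sites. Write $(a,s,u)$ for position $u$ on left strand $s$ of part $a$, and use primes on the right. Order the left strands lexicographically, followed by the right strands. Insert a linker of $t$ sites between consecutive strands. There are $4t^3$ strand sites on each side and $d=12t^3-t$ sites in total.

A *sheet* chooses one strand and one shift in $[t]$ from every part. If the choices are $(s_a,h_a)$ and $(s'_{a'},h'_{a'})$, the sheet is the matching
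$$
(a,s_a,a'+h_a)\ \longleftrightarrow\ (a',s'_{a'},a+h'_{a'}),\qquad a,a'\in[t].
$$
The planted vertices define one such sheet, which we call the hidden sheet.

*Step 2: The backbone and any $t+1$ sheets with no common strand form a foldable graph.* Give the strands of each part distinct heights in $[2t]$, with height $i$ for the strand in sheet $i$. Give unused strands shift $1$. For a strand with height $i$ and shift $h$, place a left site $(a,s,u)$ at $(u-h,a,i)$ and a right site $(a',s',u)$ at $(a',u-h,i)$. Matched sites then occupy the same point.

Route the linker after left strand $(a,s)$ as follows. Continue along the strand's line to first coordinate $4t+s$, and move vertically to the next strand's height. Take one step in the second coordinate if the part changes. Then return along the next strand's line to its first site. Each horizontal strand line carries at most two such routes, and each vertical line at most one.

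Route the right linkers in the same way, with the first two coordinates exchanged. Join the two sides by one route made of a bounded number of straight pieces. All routes can be taken to have length between $2t$ and $Ct$. Spread each linker's sites evenly along its route.

Consecutive sites are now a bounded distance apart, and each lattice point carries at most $B$ sites, for an absolute constant $B$. Multiply all coordinates by $B$ and separate coincident sites by offsets $(i,0,0)$, $0\le i<B$. This is an injection with edge lengths at most an absolute constant $\rho_0$.

*Step 3: From edges to Gaussian entries.* Put $\pi=t^{-\varepsilon}$ and $\mu=(\varepsilon/4)\sqrt{\log t}$. Let $\phi$ be the standard normal density. Let $f$ be the $N(\mu,1)$ density conditioned on $(-\infty,\mu+3\sqrt{\log t}\,]$. For large $t$,
$$
f/\phi\le2\exp(\mu^2/2+3\mu\sqrt{\log t})\le1/\pi.
$$
Replace each edge by an independent draw from $f$, and each non-edge by a draw from $(\phi-\pi f)/(1-\pi)$. Both can be sampled by rejection. Unplanted pairs now carry independent standard normals. The $t^2$ planted pairs carry independent $N(\mu,1)$ variables, up to total variation $t^2\cdot t^{-9/2}$.

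Form a matrix $Y$ indexed by left and right strand sites. Put the value for the vertex pair $(a,s,h),(a',s',h')$ in the entry indexed by $(a,s,a'+h)$ and $(a',s',a+h')$. Different pairs use different entries. Fill the other entries with independent standard normals.

Add $\mu$ to the entries of $t$ further sheets, the $i$th of which uses strand $t+i$ of each part and independent uniform shifts. Finally, permute the strands within each part independently and uniformly. Up to total variation $o(1)$,
$$
Y=\mu A+\text{independent standard normal noise},
$$
where $A$ is the matrix of the union $\mathcal M$ of the $t+1$ sheets. The ordered tuple of sheets is uniform among those with no common strand. The hidden sheet is therefore exchangeable with the others.

*Step 4: From Gaussian entries to sequences.* Draw an $n\times4t^3$ matrix $\Sigma$ of independent uniform signs and an independent standard Gaussian matrix $\Xi$ of the same size. Let $\nu=c_1/\sqrt n$. Since $n\ge4t^3$, a small absolute constant $c_1$ ensures $\nu\|\Sigma\|_{\rm op}\le1$ with probability $1-o(1)$. On this event, set
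$$
\Sigma'=\operatorname{sign}\big\{\nu\Sigma Y+(I_n-\nu^2\Sigma\Sigma^{\mathsf T})^{1/2}\,\Xi\big\}.
$$
Given $\Sigma$ and the sheets, the matrix in braces is $\nu\mu\Sigma A$ plus independent standard normals.

Use $\Sigma$ for the left sites, $\Sigma'$ for the right sites, and uniform signs for the linkers. Each matched pair agrees independently with probability $\Phi(\nu\mu)$, where $\Phi$ is the normal distribution function. Up to total variation $o(1)$, the rows are thus $n$ independent sequences from (D.1), with
$$
\beta=\frac12\log\frac{\Phi(\nu\mu)}{\Phi(-\nu\mu)}\asymp\varepsilon\sqrt{\frac{\log d}{n}}.
$$
By Step 2, this model belongs to $\mathcal P$ for large $t$.

*Step 5: Recovery of the planted vertices.* Run the estimator. Declare the partner of a left site $j$ to be the site whose mutation from the wild type most increases $\widehat{\Delta E}_{j,1}$. The true increase is $4\beta$ at the partner and zero elsewhere. The declaration is therefore correct whenever $j$ is matched and its error is below $\beta$.

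Under the exact model, the expected number of matched left sites with wrong declarations is at most $d\,\mathbb E\mathcal L/\beta^2$. By exchangeability, the expected number in the hidden sheet is at most
$$
\frac{d\,\mathbb E\mathcal L}{(t+1)\beta^2}\le\frac{t^2}{16},
$$
provided the constant $c$ in the theorem is small enough. Markov's inequality shows that, with probability at least $3/4-o(1)$, some hidden left strand has at least $3t/4$ correctly declared partners.

Undo the permutations. For each left vertex $(a,s,h)$, make a list of at most $t$ right vertices. Include $(a',s',h')\in[t]^3$ when the declared partner of $(a,s,a'+h)$ is $(a',s',a+h')$. On the preceding event, one of these $t^3$ lists contains at least $3t/4$ planted vertices.

With probability $1-o(1)$, every unplanted vertex has fewer than $t/4$ planted neighbors. The planted left vertices are then exactly those with at least $3t/4$ neighbors in that list, and the planted right vertices are their common neighbors. Apply this rule to every list, and return a result that is a biclique with one vertex in each part.

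It remains to check that no other such biclique exists. One with at least $t/4$ planted vertices on either side must be the planted biclique, by the neighbor bound. Any other uses at least $t^2/2$ unplanted edges, and the probability that one exists is at most $t^{4t}\pi^{t^2/2}=o(1)$. The algorithm thus succeeds with probability at least $3/4-o(1)$. Outside the call to the estimator, it takes time $n^{O(1)}$. ∎
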